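\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[shortlabels]{enumitem}
\let\Re\relax\DeclareMathOperator{\Re}{Re}
\let\Im\relax\DeclareMathOperator{\Im}{Im}
\newcommand{\dd}{\mathrm{d}}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\title{On non-negativity of invertible CARMA processes:\\ a pole--zero criterion with a polylogarithmic gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To a causal and invertible CARMA($p,q$) process driven by a subordinator we attach an explicit index, computed from the zeroes of its two polynomials. A non-negative process has index at least $0$, and we prove that an index of at least $C\log^3(4p)$ forces non-negativity. This determines, up to $O(\log^3p)$, how many real autoregressive zeroes must be inserted at a given point to the right of the existing zeroes to make a model non-negative. The standard sufficient conditions can overestimate this number by a multiple of $p$. The order $\log^3p$ is optimal for the index, already for pure autoregressions. We deduce an exact description of the limiting zero distributions of non-negative models whose zeroes stay in a compact part of a given left half-plane, and we obtain an analogue of the criterion for stochastic delay differential equations whose delay measure has an exponential moment. As the constant $C$ is large, we also give a sufficient monotonicity condition which can be used at every order.
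\end{abstract}

\section{Introduction}
Models for volatility, wind speed and similar quantities have to be stationary and non-negative. The usual linear construction, which extends the Ornstein--Uhlenbeck models of Barndorff-Nielsen and Shephard \cite{BNS}, is a moving average
\begin{equation}\label{MA}
X_t=\int_{-\infty}^t g(t-s)\,\dd L_s,\qquad t\in\mathbb R,
\end{equation}
driven by a subordinator $(L_t)_{t\in\mathbb R}$. It is non-negative exactly when the kernel $g$ is. The difficulty is that the two standard families specify $g$ only through its Laplace transform $G$. For a continuous-time ARMA (CARMA) process,
\begin{equation}\label{G}
G(z)=\frac{Q(z)}{P(z)}=\frac{(z-\beta_1)\cdots(z-\beta_q)}{(z-\alpha_1)\cdots(z-\alpha_p)},\qquad p>q.
\end{equation}
For the stationary solution of the stochastic delay differential equation (SDDE)
\begin{equation}\label{SDDE}
\dd X_t=\int_{[0,\infty)}X_{t-s}\,\phi(\dd s)\,\dd t+\dd L_t
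\end{equation}
one has $G=1/h_\phi$, where $h_\phi(z)=z-\int_{[0,\infty)}e^{-zt}\phi(\dd t)$. Bernstein's theorem turns the requirement $g\ge0$ into infinitely many inequalities for the derivatives of $G$. One would much rather read it off from the zeroes in \eqref{G}.

This question goes back at least to Lukacs and Sz\'asz \cite{LS} and Zemanian \cite{Zem}. Ball \cite{Ball} proved that weak majorization of the $\beta_j$ by the $\alpha_j$ is sufficient when all zeroes are real. For $q=0$, Tsai and Chan \cite{TC} showed that one dominant real zero is necessary, and that it suffices for each conjugate pair to be dominated by a real zero of its own. Nielsen and Rohde \cite{NR}, whose paper is our starting point, proved that the solution of \eqref{SDDE} is non-negative if $\phi\ge0$ on $(0,\infty)$. Since invertible CARMA($p,p-1$) processes solve SDDEs, this gave them a condition for such processes, which is not comparable with Ball's. Both conditions imply
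\begin{equation}\label{LCM}
\sum_{j=1}^pe^{\alpha_jt}-\sum_{j=1}^qe^{\beta_jt}\ge0,\qquad t\ge0.
\end{equation}
Taghavian, Drummond and Johansson \cite{TDJ} show that \eqref{LCM} is equivalent to logarithmic complete monotonicity of $G$, so that it is itself sufficient, and they record the description of all admissible pole--zero patterns as open. A simple exact answer is not to be expected, since deciding non-negativity is NP-hard \cite{BDJB}.

We show that for invertible processes there is an explicit answer which is correct up to a polylogarithmic error. The left-hand side of \eqref{LCM} need not be non-negative pointwise. What matters are its averages against a two-parameter family of weights. The infimum $\iota$ of these averages lies between $-(p+q)$ and $p-q$, and
\begin{equation}\label{summary}
\iota\ge C\log^3(4p)\quad\Longrightarrow\quad (X_t)_{t\in\mathbb R}\text{ is non-negative}\quad\Longrightarrow\quad\iota\ge0
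\end{equation}
for an absolute constant $C$. One unit of $\iota$ corresponds to one real zero of $P$. Thus a model which passes the necessary test is $O(\log^3p)$ real zeroes away from a non-negative one, wherever its zeroes lie. The order $\log^3p$ in \eqref{summary} cannot be lowered. These results and their consequences are stated in Section~\ref{secCARMA}. Section~\ref{secSDDE} treats SDDEs with exponentially decaying delay measures, where the logarithm is replaced by an iterated logarithm. It also gives a sufficient condition involving no constant. All proofs are collected in Section~\ref{secProofs}.

The condition $\iota\ge0$ is the classical ridge inequality for Laplace transforms. For high powers of a fixed polynomial, converses to that inequality were obtained with the saddle point method by De Angelis \cite{DA} and by Bergweiler and Eremenko \cite{BE}. Here the estimates have to be uniform over all models of order $p$. To achieve this we adapt a reflection argument used by Michelen and Sahasrabudhe \cite{MS} and by Eremenko and Fryntov \cite{EF}. They derive central limit theorems from zero-free regions, whereas we use the argument to establish positivity.

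\paragraph*{Preliminaries}
Throughout, $(L_t)_{t\in\mathbb R}$ is a two-sided subordinator with finite mean and non-zero L\'evy measure, and a process is called non-negative if $X_t\ge0$ almost surely for each $t$. For a continuous integrable kernel, \eqref{MA} is non-negative if and only if $g\ge0$; see the proof of \cite[Theorem~2.5]{NR}. The polynomials $P$ and $Q$ are real and monic, and zeroes are counted with multiplicity. The pair $(P,Q)$ is causal and invertible if all zeroes of $PQ$ have negative real part. We call the pair non-negative if its CARMA process is, and we write CAR($p$) when $Q=1$. In \eqref{SDDE}, $\phi$ is a finite signed measure. If $|\phi|$ has a second moment and $h_\phi$ has no zero with $\Re z\ge0$, the unique stationary solution is \eqref{MA} with $G=1/h_\phi$; see \cite{BNPR} or \cite[Theorem~2.1]{NR}.

\section{An index for non-negativity of CARMA processes}\label{secCARMA}
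Let $(P,Q)$ be causal and invertible, and fix a real number $a<0$ such that
\begin{equation}\label{abscissa}
\text{all zeroes of $PQ$ lie in }\mathbb H_a:=\{z\in\mathbb C:\Re z\le a\}.
\end{equation}
The natural choice is the largest real part of a zero. We define the \emph{index} by
\begin{equation}\label{index}
\iota_a(P,Q):=\inf_{x,y>0}\frac{\log G(a+x)-\log|G(a+x+iy)|}{\log|1+iy/x|}.
\end{equation}
For an integer $j$, the statement $\iota_a(P,Q)\ge j$ is a single polynomial inequality in the two real variables $x$ and $y$. To compare it with \eqref{LCM}, put
\[
k(t):=e^{-at}\Bigl(\sum_{j=1}^pe^{\alpha_jt}-\sum_{j=1}^qe^{\beta_jt}\Bigr),\qquad \psi_{x,y}(t):=e^{-xt}\,\frac{1-\cos yt}{t}.
\]
For $\Re\zeta\le0$, Frullani's integral reads
\begin{equation}\label{Frullani}
\log\frac{x+iy-\zeta}{x-\zeta}=\int_0^\infty e^{(\zeta-x)t}\,\frac{1-e^{-iyt}}{t}\,\dd t.
\end{equation}
Summing over the zeroes and taking real parts gives
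\begin{equation}\label{average}
\iota_a(P,Q)=\inf_{x,y>0}\frac{\int_0^\infty k(t)\psi_{x,y}(t)\,\dd t}{\int_0^\infty\psi_{x,y}(t)\,\dd t}.
\end{equation}
In particular $\iota_a(P,Q)\ge-(p+q)$, and letting $x=y\to\infty$ shows that $\iota_a(P,Q)\le p-q$. Moreover,
\begin{equation}\label{rules}
\iota_a((z-a)^mP,Q)=\iota_a(P,Q)+m\qquad\text{and}\qquad\iota_a(P^n,Q^n)=n\,\iota_a(P,Q).
\end{equation}

\begin{theorem}\label{main}
There is an absolute constant $C$ such that the following holds whenever $(P,Q)$ has order $(p,q)$ and satisfies \eqref{abscissa} with $a<0$.
\begin{enumerate}[(i)]
\item If $(P,Q)$ is non-negative, then $\iota_a(P,Q)\ge0$.
\item If $\iota_a(P,Q)\ge C\log^3(4p)$, then $(P,Q)$ is non-negative. More generally, let $P_0$ be monic of degree $m\ge0$ with all its zeroes in $[a,0)$. If
\[
\iota_a(P,Q)+m\ge C\log^3(4p),
\]
then the kernel of $(P_0P,Q)$ is strictly positive on $(0,\infty)$.
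\end{enumerate}
\end{theorem}

The gap between (i) and (ii) has the correct order.

\begin{theorem}\label{sharp}
There is an absolute constant $c>0$ such that, for every $a<0$ and all sufficiently large $p$, some polynomial $P$ of degree $p$ with zeroes in $\mathbb H_a$ satisfies $\iota_a(P,1)\ge c\log^3p$ although its CAR($p$) process is not non-negative.
\end{theorem}

\begin{remark}\label{scope}
The proof gives $C=2\cdot10^4$, which we have not tried to optimize, so Theorem~\ref{main}(ii) is informative at high orders. Also, letting $x=y\to0$ in \eqref{index} shows that the index is at most the multiplicity of $a$ as a zero of $P$. The case $m=0$ of (ii) therefore requires a multiple zero at $a$. For a general model, the theorem measures the distance to non-negativity, as the next result makes precise.
\end{remark}

\begin{corollary}\label{count}
Assume \eqref{abscissa} with $a<0$, and write $\iota=\iota_a(P,Q)$.
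\begin{enumerate}[(i)]
\item The least integer $m\ge0$ for which $((z-a)^mP,Q)$ is non-negative, denoted by $m_a(P,Q)$, satisfies
\[
0\le m_a(P,Q)-\max\{0,-\iota\}\le C\log^3(4p)+1 .
\]
The supremum of the middle term over all such models of order at most $p$ is of exact order $\log^3p$ as $p\to\infty$, also if only pure autoregressions are allowed.
\item If $\iota>0$, then $(P^n,Q^n)$ is non-negative for all large $n$. If $\iota<0$, it is non-negative for no $n\ge1$.
\end{enumerate}
\end{corollary}

\begin{example}\label{cycle}
Let $P(z)=((z-a+1)^2+\omega^2)^n$ with $\omega>0$, and let $Q=1$. By \eqref{rules} and Remark~\ref{scope}, the index is $-n\kappa(\omega)$ for some $\kappa(\omega)\ge0$. The identity
\begin{equation}\label{pair}
|(\xi+iy)^2+\omega^2|^2=(\xi^2+\omega^2)^2+2(\xi^2-\omega^2)y^2+y^4,
\end{equation}
used with $\xi=1+x$, shows that $\kappa(\omega)=0$ exactly when $\omega\le1$. Hence
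\[
m_a(P,1)=n\kappa(\omega)+O(\log^3n),
\]
and the number of real zeroes needed grows linearly in $n$ if and only if $\omega>1$. For every $\omega$, the condition of \cite{TC} asks for $n$ real zeroes, and \eqref{LCM} asks for at least $2ne^{-\pi/\omega}$.
\end{example}

On the scale of proportions of zeroes the gap disappears, and one obtains a necessary and sufficient condition. It is a counterpart of the theorem in \cite{BE} on polynomials with positive coefficients.

\begin{corollary}\label{limits}
Let $a<0$, and let $\mu$ and $\nu$ be compactly supported measures on $\mathbb H_a$, invariant under conjugation, with $\nu(\mathbb H_a)\le\mu(\mathbb H_a)=1$. The following are equivalent.
\begin{enumerate}[(i)]
\item There are non-negative pairs $(P_n,Q_n)$ with $p_n=\deg P_n\to\infty$, whose zeroes lie in a fixed compact subset of $\mathbb H_a$, such that the zero counting measures of $P_n$ and $Q_n$, divided by $p_n$, converge weakly to $\mu$ and $\nu$.
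\item For all $x>a$ and $y\in\mathbb R$,
\[
\int\log\Bigl|\frac{x+iy-\zeta}{x-\zeta}\Bigr|\,(\mu-\nu)(\dd\zeta)\ge0 .
\]
\end{enumerate}
\end{corollary}

\begin{remark}
It is essential that \eqref{abscissa} covers the zeroes of $Q$, and this is where invertibility enters. The polynomial $D(w)=1+4w-w^2+4w^3+w^4$, from a family considered in \cite{DV}, has a square with non-negative coefficients. Hence the infimum in \eqref{index} is at least $n$ for
\[
G(z)=(z-a)^{-n}D\bigl((z-a)^{-n}\bigr),
\]
which has order $p=5n$. The kernel is $e^{at}$ times a combination of the functions $t^{jn-1}/(jn-1)!$, $j=1,\dots,5$, with the coefficients of $D$. By Stirling's formula the negative term dominates at $t=3n$ when $n$ is large. So if $Q$ may vanish to the right of $a$, even an index of $p/5$ is not sufficient.
\end{remark}

\begin{remark}
The models of Theorem~\ref{main}(ii) can be turned into solutions of SDDEs. Take $P_0=(z-a)^m$, let $g>0$ be the resulting kernel, and put $d=p+m-q$. The new index is positive, and letting $x\to0$ in \eqref{index} shows that the pole at $a$ has higher order than any other pole with real part $a$. The derivatives $g^{(j)}$, $j<d$, are therefore positive on some interval $(0,\delta]$ and bounded in modulus by a multiple of $g$ on $[\delta,\infty)$. It follows that $(P_0P,(z+\Omega)^{d-1}Q)$ is non-negative for large $\Omega$. This pair is invertible of order $(p+m,p+m-1)$, so its process solves an SDDE by \cite[Example~2.3]{NR}.
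\end{remark}

\section{Stochastic delay differential equations and a monotonicity condition}\label{secSDDE}
A general SDDE has no order. Its role is taken by the logarithm of the size of the delay measure. Inserting a zero at $a<0$ corresponds to the exponential smoothing
\[
(\mathcal S_aX)_t:=\int_0^\infty e^{as}X_{t-s}\,\dd s,
\]
which divides $G$ by $z-a$.

\begin{theorem}\label{delay}
Let $a<0$. Suppose that $S:=|a|+\int_{[0,\infty)}e^{-at}|\phi|(\dd t)$ is finite and that $h_\phi$ has no zero with $\Re z\ge a$. Let $X$ be the stationary solution of \eqref{SDDE}. If $X$ is non-negative, then
\begin{equation}\label{ridgeh}
|h_\phi(x+iy)|\ge h_\phi(x),\qquad x>a,\ y\in\mathbb R.
\end{equation}
Conversely, \eqref{ridgeh} implies that $\mathcal S_a^mX$ is non-negative for all integers
\[
m\ge C\log^3\Bigl(3+\log\frac{S}{h_\phi(a)}\Bigr),
\]
with $C$ as in Theorem~\ref{main}.
\end{theorem}

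A number $a$ as in the theorem exists whenever $|\phi|$ has an exponential moment and $h_\phi$ has no zero with $\Re z\ge0$. This includes all stable equations with bounded delay.

The inequality $\iota_a(P,Q)\ge m$ says that $|z-a|^m|G(z)|$ is largest on the real axis along each vertical line to the right of $a$. If we ask for monotonicity rather than a maximum, then $m=1/2$ is enough at every order, and no smoothing is needed.

\begin{theorem}\label{monotone}
Let $a<0$ and consider one of the following cases.
\begin{enumerate}[(a)]
\item $G=Q/P$, where $P(a)=0$, $P$ has no other zero with $\Re z\ge a$, and $Q$ has no zero with $\Re z\ge a$.
\item $G=1/h_\phi$, where $\int e^{-a't}|\phi|(\dd t)<\infty$ for some $a'<a$, $h_\phi(a)=0$, and $h_\phi$ has no other zero with $\Re z\ge a$.
\end{enumerate}
If $y\mapsto y\,|G(a+iy)|^2$ is non-increasing on $(0,\infty)$, then the process \eqref{MA} is non-negative.
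\end{theorem}

\begin{example}
By \eqref{pair}, a CAR($p$) process is non-negative if $P$ vanishes at some $a<0$ and all its zeroes lie in the sector $|\Im z|\le a-\Re z$. One real zero thus supports any number of conjugate pairs in this sector. In Example~\ref{cycle} we get $m_a(P,1)=1$ for all $n$ when $\omega\le1$, and the case $\omega>1$ of that example shows that the sector cannot be widened.
\end{example}

\begin{example}
Let $n$ be even, and let $B_n$ be the Butterworth polynomial. It is real and monic, its zeroes lie in the open left half-plane, none of them is real, and $|B_n(iy)|^2=1+y^{2n}$. For $\gamma>1$ put
\[
P(z)=(z-a)B_n(z-a)\qquad\text{and}\qquad Q(z)=\gamma^nB_n\bigl((z-a)/\gamma\bigr).
\]
Then $y|G(a+iy)|^2=y^{-1}(\gamma^{2n}+y^{2n})/(1+y^{2n})$ decreases, so this CARMA($n+1,n$) process is non-negative. The delay density of its SDDE is a non-zero combination of exponentials with non-real exponents, and hence changes sign. The process is therefore covered neither by \cite[Theorem~3.1]{NR} nor by \cite{Ball}.
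\end{example}

\section{Proofs}\label{secProofs}
Theorems~\ref{main} and \ref{delay} both rest on the following lemma.

\begin{lemma}\label{key}
Let $N\ge3$, and let $K$ be analytic for $\Re z>0$ and real on $(0,\infty)$. Suppose that
\begin{equation}\label{hyp}
\Re K(x+iy)\le K(x)\quad\text{and}\quad|K'(x+iy)|\le N/x,\qquad x>0,\ y\in\mathbb R.
\end{equation}
Then, for real $m\ge2\cdot10^4\log^3N$, the function $z^{-m}e^{K(z)}$ is the Laplace transform of a continuous function which is strictly positive on $(0,\infty)$.
\end{lemma}

\begin{proof}
Put $\ell=\log N>1$ and $\rho=1/(4\ell)$. We may take $m=2\cdot10^4\ell^3$, since a further factor $z^{-s}$ amounts to convolution with $t^{s-1}/\Gamma(s)$. Let $F(z)=K(z)-m\log z$.

Expanding the first inequality of \eqref{hyp} at $y=0$ gives $K''(x)\ge0$. As $K'(x)\to0$ for $x\to\infty$, it follows that $K'(x)\le0$. Hence $e^{F(z)}=O(|z|^{-m})$ on each half-plane $\Re z\ge x>0$, and $e^F$ is the Laplace transform of the continuous function
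\[
f(t)=\frac1{2\pi}\int_{\mathbb R}e^{(x+iy)t+F(x+iy)}\,\dd y,
\]
where $x>0$ is arbitrary. Since $m/x\le-F'(x)\le(m+N)/x$, for a given $t>0$ we can choose $x$ with $F'(x)=-t$. The hypotheses are unchanged when $K(z)$ is replaced by $K(xz)$, so we may assume $x=1$. It remains to show that the real number
\[
I:=\int_{\mathbb R}e^{\Phi(y)}\,\dd y,\qquad\Phi(y):=F(1+iy)-F(1)-iyF'(1),
\]
is positive.

\emph{Step 1. We have $\Im F'(z)\ge0$ when $|z-1|\le\rho$ and $\Im z\ge0$.} Fix $b\in(0,\rho]$. On the rectangle $|\xi-1|\le1/2$, $0\le\eta\le b$, consider the harmonic functions
\begin{align*}
v(\xi,\eta)&=\Re K(\xi+i\eta)-\Re K(\xi+i(2b-\eta)),\\
v_0(\xi,\eta)&=4Nb\,\frac{\cosh(\pi(\xi-1)/(2b))}{\cosh(\pi/(4b))}\,\sin\frac{\pi(b-\eta)}{2b}.
\end{align*}
Both vanish on the top side, and both are non-negative on the bottom side by \eqref{hyp}. On the vertical sides we have $|v|\le4N(b-\eta)\le v_0$, because $|K'|\le2N$ for $\Re z\ge1/2$. So $v+v_0\ge0$ on the rectangle. Divide by $b-\eta$ and let $\eta\uparrow b$. Since $v/(b-\eta)\to2\Im K'(\xi+ib)$, we obtain
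\[
\Im K'(\xi+ib)\ge-\pi N\,\frac{\cosh(\pi/(8b))}{\cosh(\pi/(4b))}\ge-2\pi Ne^{-\pi/(8b)},\qquad|\xi-1|\le\tfrac14 .
\]
If $z=\xi+ib$ and $|z-1|\le\rho<1/4$, then $\Im(-m/z)\ge mb/2$. The function $b^{-1}e^{-\pi/(8b)}$ increases on $(0,\rho]$, so
\[
4\pi Nb^{-1}e^{-\pi/(8b)}\le16\pi\ell N^{1-\pi/2}\le m .
\]
This proves the claim.

\emph{Step 2. The second derivative controls the higher ones.} Put $V=F''(1)=K''(1)+m$. Cauchy's estimate gives $m\le V\le m+4N$. Write
\[
F'(1+\rho\zeta)=F'(1)+\sum_{n\ge1}a_n\zeta^n,
\]
so that the $a_n$ are real and $a_1=\rho V$. Then $a_n=\frac2\pi\int_0^\pi\Im F'(1+\rho e^{i\theta})\sin n\theta\,\dd\theta$. Step~1 and the bound $|\sin n\theta|\le n\sin\theta$ yield $|a_n|\le na_1$, which is Rogosinski's inequality for typically real functions. Integrating the series,
\begin{equation}\label{cubic}
\Bigl|\Phi(y)+\frac{Vy^2}{2}\Bigr|\le\frac{V|y|^3}{\rho-|y|}\le\frac{2V|y|^3}{\rho}\le\frac{Vy^2}{4},\qquad|y|\le\frac\rho8 .
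\end{equation}

\emph{Step 3. Comparison with a Gaussian integral.} By \eqref{cubic},
\[
\int_{|y|\le\rho/8}\bigl|e^{\Phi(y)}-e^{-Vy^2/2}\bigr|\,\dd y\le\frac{2V}{\rho}\int_{\mathbb R}|y|^3e^{-Vy^2/4}\,\dd y=\frac{32}{\rho V}.
\]
Both $|e^{\Phi(y)}|$ and $e^{-Vy^2/2}$ are at most $(1+y^2)^{-m/2}$, by \eqref{hyp} and $V\ge m$. The corresponding integral over $|y|>\rho/8$ is therefore at most
\[
2\pi\Bigl(1+\frac{\rho^2}{64}\Bigr)^{-(m-2)/2}\le2\pi\exp\Bigl(-\frac{m-2}{2050\,\ell^2}\Bigr)\le2\pi N^{-9}.
\]
Since $\ell^3\le(3/e)^3N$, we have $V\le3\cdot10^4N$. Altogether,
\[
\Bigl|\sqrt{\frac V{2\pi}}\;I-1\Bigr|\le\frac{128\,\ell}{\sqrt{2\pi m}}+\sqrt{2\pi V}\,N^{-9}<0.4+0.1,
\]
and so $I>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The Laplace integral of $g$ converges absolutely for $\Re z>a$. If $g\ge0$, then $|G(a+x+iy)|\le G(a+x)$, which is (i).

For (ii), write $\iota=\iota_a(P,Q)$ and $K(z)=\log G(a+z)+\iota\log z$. This function is analytic for $\Re z>0$ by \eqref{abscissa}, and we take the branch which is real on $(0,\infty)$. The first inequality of \eqref{hyp} holds by \eqref{index}. The second holds with $N=4p$, since $|K'(x+iy)|\le(p+q+|\iota|)/x$. As
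\[
z^{-m}G(a+z)=z^{-(m+\iota)}e^{K(z)},
\]
Lemma~\ref{key} proves (ii) for $P_0=(z-a)^m$. Moving a zero of $P_0$ from $a$ to $b\in(a,0)$ multiplies the transform by $1+(b-a)/(z-b)$, which can only increase a positive kernel.
\end{proof}

For Theorem~\ref{sharp} we construct a transform whose modulus has two peaks on a vertical line, one on the real axis and a much wider one close to it. This is impossible for a non-negative kernel. The wide peak comes from the following polynomial.

\begin{lemma}\label{poly}
The polynomial
\[
H(w)=w(7-5w^2-w^4-w^6)^2+66w^2+2w^4+14w^6
\]
satisfies $\Re H(w)\le H(|w|)$ for all $w\in\mathbb C$. Moreover, the function $u(\theta)=H(1)-\Re H(e^{i\theta})$ satisfies
\begin{equation}\label{flat}
u(\theta)=800\,\theta^2+O(\theta^4)\quad\text{and}\quad u(\pi+\theta)=O(\theta^4),\qquad\theta\to0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $T(v)=7-5v-v^2-v^3$, and write $H(\pm e^s)=H_0(s)\pm H_1(s)$ with $H_1(s)=e^sT(e^{2s})^2$. Then $H_1(0)=H_1'(0)=0$ and $H_0''(0)=H_1''(0)=800$. Taking $s=i\theta$ gives \eqref{flat}.

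Now let $|w|=r$, $w^2=r^2e^{i\varphi}$ and $\sigma=2(1-\cos\varphi)\in[0,4]$. We use $\Re(wT(w^2)^2)\le r|T(w^2)|^2$ and expand the square:
\begin{align*}
H(r)-\Re H(w)\ge{}&r^2(66-70r+10r^5+2r^9)(1-\cos\varphi)\\
&+r^4(2-14r+10r^5)(1-\cos2\varphi)+14r^6(1-r)(1-\cos3\varphi).
\end{align*}
The right-hand side equals $r^2(1-\cos\varphi)W(r,\sigma)$, where
\[
W(r,\sigma)=66-70r+10r^5+2r^9+r^2(2-14r+10r^5)(4-\sigma)+14r^4(1-r)(3-\sigma)^2 .
\]
We show that $W\ge0$. Multiplying out confirms that $W(r,0)=(1-r)^2\Pi(r)$ with
\[
\Pi(r)=66+62r+66r^2+14r^3+88r^4+46r^5+4r^6+2r^7 .
\]

If $r=1+d$ with $d\ge0$, then $W$ is concave in $\sigma$. It is non-negative at $\sigma=0$, and
\[
W(r,4)=66-70r+14r^4-4r^5+2r^9\ge8-16d+116d^2>0,
\]
because the omitted coefficients in the expansion in $d$ are positive.

If $r=1-d$ with $0\le d\le1$, put $\tau=r^2\sigma$. Then
\begin{align*}
W&=d^2\Pi+(2-48d+68d^2+16d^3-50d^4+10d^5)\tau+14d\tau^2\\
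&\ge(d^2\Pi+2\tau+14d\tau^2)+(34d-48)\,d\tau\\
&\ge\bigl(3(28\Pi)^{1/3}+34d-48\bigr)\,d\tau,
\end{align*}
where the last step is the inequality between the arithmetic and geometric means. For $d\le3/8$ we have $28\Pi\ge28\,\Pi(5/8)>28\cdot147>16^3$. For $d\ge3/8$ we have $28\Pi\ge28\cdot66>12^3$ and $34d>12$. In both cases the last bracket is positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}]
A real translation of all zeroes multiplies the kernel by an exponential and does not affect its sign. We may therefore carry out the construction with $a=0$. Let $n$ be a large integer, and put
\[
\ell=\log n,\qquad b=\frac n\ell-1,\qquad M=n^{28},\qquad J=13nM,\qquad m=\Bigl\lfloor\frac{\ell^3}{128}\Bigr\rfloor .
\]
Define
\[
w(z)=\Bigl(\frac{b+1}{b+z}\Bigr)^n\qquad\text{and}\qquad G_1(z)=\Bigl(1-\frac nMH(w(z))\Bigr)^{-M}.
\]
For $z=x+iy$ with $x\ge0$ we have $|w(z)|\le w(x)\le e^{n/b}\le n^2$, and so $|nH(w(z))/M|=O(1/n)$. Since $H$ has degree $13$ and $H(0)=0$, it follows that $G_1=(z+b)^J/P_1$, where $P_1$ is real and monic of degree $J$ and has no zero with $\Re z\ge0$. By Lemma~\ref{poly} and the maximum principle, $H$ increases on $[0,\infty)$. Thus $\Re H(w(z))\le H(w(x))$, and consequently $|G_1(x+iy)|\le G_1(x)$.

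To cancel the numerator we use
\[
G_2(z)=\frac1{(z+b)\prod_{j=1}^J((z+b)^2+j^2)},
\]
which is a positive multiple of the Laplace transform of $e^{-bt}\sin^{2J}(t/2)$. In particular $|G_2(x+iy)|\le G_2(x)$. Hence
\[
G:=z^{-m}G_1G_2^J=1/P
\]
for a real monic polynomial $P$ with zeroes in $\mathbb H_0$, degree $m+J+2J^2\le n^{59}$ and index $\iota_0(P,1)\ge m$.

We next estimate $f(\theta):=|G(1+i\theta/\ell)/G(1)|^2$ for $|\theta|\le4$. The probability density proportional to $e^{-(b+1)t}\sin^{2J}(t/2)$ is that of a sum $Y+2\pi Z$ of independent variables. Here $Z$ is geometric with ratio $e^{-2\pi n/\ell}$, and $Y$ has a density $e^{-U}$ on $(0,2\pi)$ with $U''\ge J/2$. If $t_0$ is the mode of $Y$, integration by parts gives
\[
1=\mathbb E[(Y-t_0)U'(Y)]\ge\tfrac J2\,\mathbb E[(Y-t_0)^2].
\]
So $Y+2\pi Z$ has variance at most $3/J$ for large $n$. It follows that
\[
1\ge|G_2(1+iy)/G_2(1)|^{2J}\ge(1-3/J)^J\ge e^{-4},\qquad|y|\le1 .
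\]
Furthermore, $w(1+i\theta/\ell)=(1+i\theta/n)^{-n}=e^{-i\theta}+O(1/n)$, which gives
\[
\log|G_1(1+i\theta/\ell)|=n\Re H(e^{i\theta})+O(1).
\]
Therefore
\begin{equation}\label{peaks}
f(\theta)=(1+\theta^2/\ell^2)^{-m}\,e^{-2nu(\theta)+O(1)},\qquad|\theta|\le4,
\end{equation}
with an error term bounded uniformly in $n$.

Suppose the kernel of $G$ were non-negative. Then $f$ would be a characteristic function. By \eqref{flat} we can fix $\theta_0\in(0,1/2)$ such that $u(\theta)\ge\theta^2$ for $|\theta|\le\theta_0$. The triangle $\Lambda(\theta)=\max\{0,1-|\theta|/\theta_0\}$ has a non-negative Fourier transform, and so, by a classical argument of Wiener,
\[
\int f(\pi+\theta)\Lambda(\theta)\,\dd\theta\le\int f(\theta)\Lambda(\theta)\,\dd\theta .
\]
By \eqref{peaks} the right-hand side is $O(n^{-1/2})$. On the left we keep only $|\theta|\le n^{-1/4}$, where $nu(\pi+\theta)=O(1)$. The left-hand side is then at least a constant times
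\[
n^{-1/4}e^{-16m/\ell^2}\ge n^{-3/8}.
\]
This is a contradiction for large $n$, so the kernel takes a negative value.

Finally, given a large $p$, take $n=\lfloor p^{1/59}\rfloor$ and multiply $P$ by $(z+\Omega)^{p-\deg P}$. By \eqref{average} this does not lower the index. After normalization, the new kernel converges pointwise to the old one as $\Omega\to\infty$, so it takes a negative value for large $\Omega$. As $m\ge c\log^3p$ for an absolute constant $c>0$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{count}]
The inequalities in (i), and all of (ii), follow from Theorem~\ref{main} and \eqref{rules}. For the last claim of (i), take $P$ from Theorem~\ref{sharp} and put $m=\lfloor c\log^3p\rfloor$. By Remark~\ref{scope} we can write $P=(z-a)^m\tilde P$, and then $\iota_a(\tilde P,1)\ge0$. Inserting real zeroes preserves non-negativity, so $m_a(\tilde P,1)>m$.
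\end{proof}

\begin{proof}[Proof of Corollary~\ref{limits}]
That (i) implies (ii) follows from Theorem~\ref{main}(i) by passing to the limit. Conversely, assume (ii) and put $k_\infty(t)=\int e^{(\zeta-a)t}(\mu-\nu)(\dd\zeta)$. By \eqref{Frullani}, we have $\int_0^\infty k_\infty\psi_{x,y}\,\dd t\ge0$ for all $x,y>0$.

Choose real monic $P_n$ and $Q_n$ with $\deg Q_n<\deg P_n=n$ and zeroes in a fixed compact subset of $\mathbb H_a$, whose counting measures, divided by $n$, converge to $\mu$ and $\nu$. For the associated functions $k_n$, the sequence $k_n/n$ is bounded by $2$ and converges locally uniformly to $k_\infty$. Hence there are positive $\varepsilon_n\to0$ such that
\[
\sup_{t\ge0}e^{-\varepsilon_nt}\,|k_n(t)/n-k_\infty(t)|\le\varepsilon_n .
\]
Move all zeroes to the left by $\varepsilon_n$. This replaces $k_n(t)$ by $e^{-\varepsilon_nt}k_n(t)$. Since $e^{-\varepsilon_nt}\psi_{x,y}(t)=\psi_{x+\varepsilon_n,y}(t)$, formula \eqref{average} shows that the new pair has index at least $-n\varepsilon_n$. By Theorem~\ref{main}(ii), it becomes non-negative after $o(n)$ zeroes are inserted at $a$. Neither change affects the limiting measures.
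\end{proof}

\begin{proof}[Proof of Theorem~\ref{delay}]
Put $h(z)=h_\phi(a+z)$. For $z=x+iy$ with $x>0$,
\[
|h(z)-z|\le S\qquad\text{and}\qquad x|h'(z)|\le x+S .
\]
As $h$ has no zero with $\Re z\ge0$, we have $0<h(0)\le S$, and $1/h$ lies in the Hardy space $H^2$ of the right half-plane. By the Paley--Wiener theorem, the Laplace integral of $g$ converges absolutely for $\Re z>a$. If $g\ge0$, this gives \eqref{ridgeh}.

Assume now \eqref{ridgeh}, and let $K=-\log h$. The first inequality of \eqref{hyp} holds, so $K$ is convex on $(0,\infty)$. Since $K'(x)\to0$ as $x\to\infty$, the function $h$ is non-decreasing there, and thus $|h(z)|\ge h(x)\ge h(0)$. So $\log(h/h(0))$ has non-negative real part, and the Schwarz--Pick lemma gives
\[
x|K'(z)|\le\log\bigl(|h(z)|/h(0)\bigr).
\]
For $|z|\le2S$ this is at most $\log(3S/h(0))$. For $|z|\ge2S$ we have directly
\[
x|K'(z)|\le\frac{|z|+S}{|z|-S}\le3 .
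\]
Lemma~\ref{key} therefore applies with $N=3+\log(S/h(0))$. It shows that $(z-a)^{-m}/h_\phi(z)$ is the Laplace transform of a positive function, and this function is the kernel of $\mathcal S_a^mX$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{monotone}]
We use an energy argument of the kind familiar from Volterra equations with kernels of positive type \cite{NS}. Fix $\varepsilon>0$ and put
\[
U(z)=z^{-\varepsilon}G(a+z),\qquad A(z)=-\frac{zU'(z)}{U(z)}=\varepsilon-\frac{zG'(a+z)}{G(a+z)} .
\]
In both cases (a) and (b), $A$ has a removable singularity at $0$ and is analytic and bounded on the closed right half-plane. For $y>0$ the monotonicity assumption gives
\[
\Re A(\pm iy)=\varepsilon-y\,\frac{\dd}{\dd y}\log|G(a+iy)|\ge\varepsilon+\tfrac12 .
\]
By the minimum principle for bounded harmonic functions, $\Re A\ge\varepsilon+\frac12$ in the whole half-plane.

The functions $U$ and $AU$ belong to $H^2$ of every half-plane $\Re z>x>0$. They are thus Laplace transforms of real functions $u$ and $v$ which lie in $L^2(e^{-2xt}\dd t)$ for all $x>0$. The relation $-U'=AU/z$ means that $tu(t)=\int_0^tv(s)\,\dd s$. In particular we may take $u$ continuous on $(0,\infty)$, and $tu(t)^2\to0$ as $t\to0$ by the Cauchy--Schwarz inequality.

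Fix $T>0$, and let $U_T$ be the Laplace transform of $u\mathbf 1_{[0,T]}$. By the Paley--Wiener theorem, $A(U-U_T)$ is the transform of a function vanishing on $[0,T]$. So $AU_T$ is the transform of a function which agrees with $v$ on $[0,T]$, and Parseval's identity gives
\[
\int_0^Te^{-2xt}uv\,\dd t=\frac1{2\pi}\int_{\mathbb R}\Re A(x+iy)\,|U_T(x+iy)|^2\,\dd y\ge\bigl(\varepsilon+\tfrac12\bigr)\int_0^Te^{-2xt}u^2\,\dd t .
\]
Let $x\to0$. Since $v=(tu)'$, integration by parts shows that $\int_0^Tuv\,\dd t=\frac12Tu(T)^2+\frac12\int_0^Tu^2\,\dd t$. We conclude that
\[
Tu(T)^2\ge2\varepsilon\int_0^Tu(t)^2\,\dd t,\qquad T>0 .
\]
Once $u$ has left zero, it can therefore never return to zero, and so $u$ has constant sign. This sign is positive because $U>0$ on $(0,\infty)$. Thus $z^{-\varepsilon}G(a+z)$ is completely monotone on $(0,\infty)$ for every $\varepsilon>0$, and so is its limit $G(a+z)$. By Bernstein's theorem, $g\ge0$.
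\end{proof}

\end{document}
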